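# Nonlinear shrinkage of time-varying covariance matrices from few new observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear shrinkage keeps the eigenvectors of a sample covariance matrix and estimates the true variances along them. We ask how much new data this requires when the covariance matrix may change abruptly at any date. Let the eigenvectors come from a rolling window of $n$ observations in dimension $p$, and let $m$ later observations have the current covariance matrix. We assume spectral norm bounds, a variance bound for quadratic forms of the new observations, and a one-sided Hessian bound on the conditional log-density of the window. An explicit estimator then has mean squared Frobenius distance from the shrinkage oracle of order at most $\min\{p/m,\sqrt{(p+n)/m}\,\log(em)\}$. For $n\ge p$ this rate is minimax up to the logarithm, even for Gaussian data with one break. In that range, a single new observation gives vanishing worst-case error per dimension if and only if $n=o(p^2)$. The proof rests on a new inequality for eigenvectors of random matrices with dependent entries.

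**Keywords:** covariance matrix estimation, structural change, nonlinear shrinkage, minimax rate, sample eigenvectors, minimum variance portfolio.

**JEL classification:** C13; C14; C55.

## 1 Introduction

The subject of this paper is shrinkage of a large, dense covariance matrix that changes over time. Dendramis, Giraitis, and Kapetanios (2020) showed that thresholding a kernel estimate withstands time variation, dependence and heavy tails, provided the matrix is sparse and moves smoothly. They left nonlinear shrinkage, which needs no sparsity, outside their theory, because its random matrix justification requires i.i.d. data and a limit for the ratio of dimension to sample size.

Nonlinear shrinkage aims at an oracle that assigns to each sample eigenvector its true variance, see Ledoit and Péché (2011) and Ledoit and Wolf (2012). Lin and Pan (2024) obtain convergence rates for i.i.d. data with a regular spectrum. Extensions exist for particular forms of dependence, see Burda and Jarosz (2022) for separable autocorrelation and Ding and Zheng (2024) for scalar BEKK dynamics. In each case a model links the sample spectrum to the target. General structural change destroys that link.

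The alternative is to estimate the variances from a second sample, see Abadir, Distaso, and Žikeš (2014), Lam (2016) and Lamrani, Bongiorno, and Potters (2025). With $m$ observations in that sample the squared error is of order $p/m$, so $m$ must diverge while the covariance matrix stays nearly constant. Smoothing such estimates across eigenvalues was proposed by Bartz (2016). Tan and Zohren (2020) and Bongiorno, Challet, and Loeper (2021) study related methods empirically for nonstationary returns.

We show that the oracle has far fewer than $p$ effective parameters, however the covariance matrix has changed. For a rolling window their number is at most of order $\sqrt{p+n}$, so they can be estimated from the cross-section of a single observation. This holds under the norm, density and quadratic form conditions of Section 2. These allow random scaling and Student tails, but exclude strong factors and discrete data. For general $m$ and $n\ge p$ we find the minimax rate, $\min\{p/m,\sqrt{n/m}\}$, up to a factor $\log(em)$. Other kernels are covered at a cost logarithmic in the ratio of their largest and smallest weights.

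The underlying fact is that eigenvectors with neighbouring eigenvalues have nearly equal variances. This is a form of eigenstate thermalization. It has been proved through local laws for i.i.d. samples by Lin and Pan (2024) and Nykyforchyn (2026), for correlated mean-field matrices by Erdős, Henheik, and Riabov (2026), and for arbitrarily deformed Wigner matrices by Cipolloni, Erdős, and Henheik (2026). Henheik and Knowles (2027) derive it from permutation invariance and delocalization. Those results control individual eigenvectors with high probability. Ours is a mean square bound, but it needs no independence, decay of correlations, invariance or approximating spectral law.

Section 2 states the main results. Section 3 treats the choice of kernel and portfolio risk. Section 4 gives the eigenvector inequalities. Proofs are in the Supplement.

## 2 Shrinkage Estimation

Let $(y_k)$ be a centred $p$-variate process with covariance matrix $\Sigma_t$ at date $t$, possibly conditional and therefore random. We call $y_{t-m+1},\dots,y_t$ the *new observations*. The *window* consists of $n$ earlier observations, which form the columns of a $p\times n$ matrix $Y$. Up to normalisation, a kernel estimate based on the window is
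$$S=YWY',\qquad W=\operatorname{diag}(w_1,\dots,w_n),\qquad 0<\tau^2\le w_j\le1,$$
with non-random weights. Set
$$r=p\wedge n,\qquad \ell=1+\log(1/\tau),\qquad N=\ell^2(p+n).$$
A rolling window has $W=I$ and $N=p+n$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The letters $C$ and $c$ denote positive absolute constants.

**Assumption D.** There is a $\sigma$-field $\mathcal H$ such that $\Sigma_t$ is $\mathcal H$-measurable, and $0\le\Sigma_t\le aI$ for a constant $a$. Given $\mathcal H$, the matrix $Y$ has a density $e^{-\Phi}$ with $\Phi\in C^2(\mathbb R^{p\times n})$, and
$$\nabla^2\Phi\le LI,\qquad E\big[L\|Y\|^2\big]\le K(p+n),\tag{1}$$
where $L>0$ is $\mathcal H$-measurable and $K\ge1$ is a constant.

**Assumption Q.** The process $(y_k)$ is adapted to a filtration $(\mathcal F_k)$. For $t-m<k\le t$ and all symmetric $A$,
$$E[y_ky_k'\mid\mathcal F_{k-1}]=\Sigma_k,\qquad \operatorname{var}(y_k'Ay_k\mid\mathcal F_{k-1})\le Ka^2\|A\|_F^2 .$$

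Neither assumption requires $\Sigma_t$ to be close to any covariance matrix in the window.

Under Assumption D, $S$ almost surely has $r$ distinct positive eigenvalues $s_1^2>\dots>s_r^2$. Let $u_i$ be the unit eigenvectors and $P_0$ the projector on the null space. The *oracle* is
$$\Sigma_t^{or}=\sum_{i=1}^r d_iu_iu_i'+d_0P_0,\qquad d_i=u_i'\Sigma_tu_i,\qquad d_0=\frac{\operatorname{tr}(P_0\Sigma_t)}{\operatorname{tr}P_0}.$$
Terms in $P_0$ are omitted when $P_0=0$. Every matrix $\widehat\Sigma=\sum_ic_iu_iu_i'+c_0P_0$ satisfies
$$\|\widehat\Sigma-\Sigma_t\|_F^2=\|\Sigma_t^{or}-\Sigma_t\|_F^2+\|\widehat\Sigma-\Sigma_t^{or}\|_F^2.\tag{2}$$
The first term on the right is unavoidable for shrinkage estimators and can be of order $p$. Our results concern the second.

**The estimator.** Place the eigenvalues on the scale
$$\xi(\lambda)=\log\Big(1+\frac{\sqrt\lambda}{\tau s_1}\Big),\qquad \xi_i=\xi(s_i^2)\in(0,\ell].$$
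Let $J$ be the smallest power of two with $J\ge\sqrt{Nm}\,\log(em)$. Halve $(0,\ell]$ repeatedly until it is divided into $J$ equal *cells*. Call the intervals met in this process, including $(0,\ell]$ and the cells, *dyadic*. A dyadic interval is *thin* if it contains no more points $\xi_i$ than cells.

An index $i$ forms a group by itself if $\xi_i$ lies in a thin interval. The other indices are grouped by cell. Since maximal thin intervals are disjoint, there are at most $J\wedge r$ groups. Let $\mathcal P$ consist of $P_0$ and the projectors $P_B=\sum_{i\in B}u_iu_i'$ of the groups $B$. Define
$$\widetilde\Sigma_t=\sum_{P\in\mathcal P}\frac{\operatorname{tr}(PS^{new})}{\operatorname{tr}P}\,P,\qquad S^{new}=\frac1m\sum_{k=t-m+1}^ty_ky_k'.\tag{3}$$
The estimator does not use $a$, $K$ or $L$.

**Shrinkage under structural change.** Put $\bar\Sigma_t=m^{-1}\sum_{k=t-m+1}^t\Sigma_k$.

**Theorem 1** *Let Assumptions D and Q hold. Then, for all $p,n,m\ge1$,*
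$$E\|\widetilde\Sigma_t-\Sigma_t^{or}\|_F^2\le CKa^2\min\Big\{\frac rm,\ \sqrt{\frac Nm}\,\log(em)\Big\}+2E\|\bar\Sigma_t-\Sigma_t\|_F^2.\tag{4}$$
*For $m=1$ the last term vanishes and the bound is $CKa^2\min\{r,\sqrt N\}$.*

Take a rolling window with $n\asymp p$, bounded $K$ and $a$, and $m=1$. The excess loss per dimension is then $O(p^{-1/2})$, even if the covariance matrix jumps at every date.

Some condition like (1) is needed. If $Y$ were non-random with distinct singular values, the $d_i$ would be $r$ unrelated variances. The following examples satisfy it.

**Example 2** Let $y_k=H_kx_k$, where $\Sigma_k=H_kH_k'$ has its eigenvalues in a fixed interval $[a_0,a]$, $a_0>0$. No sparsity or persistence of $H_k$ is imposed.

a) Let $(H_k)$ be independent of $(x_k)$. Let the entries $x_{ik}$ be i.i.d. standardised normal, logistic, or Student variables with more than four degrees of freedom. Then Assumptions D and Q hold with $K=O(\log 2p)$, and with $K=O(1)$ in the normal case.

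b) Let $x_k=\rho e_k+(1-\rho^2)^{1/2}e_k^*$, where $|\rho|<1$ is fixed and all $e_k,e_k^*$ are independent $N(0,I)$. Let $H_k$ be any function of $(e_j,\ j<k)$, so that volatility responds to past shocks. Then both assumptions hold with $K=O(1)$.

To verify a), take $\mathcal H=\sigma(H_k,\ k\ge1)$ and $\mathcal F_k=\mathcal H\vee\sigma(x_j,\ j\le k)$. The three log-densities have bounded second derivatives, so $L=O(1)$. Finite fourth moments give Assumption Q. They also give $E\max_k|x_k|^2\le p+O(\sqrt{np})$, the maximum being over the window. Now apply (C.1) given $\mathcal H$, or Lemma C1 in the normal case.

For b), take $\mathcal H=\sigma(e_k,\ k\ge1)$, $L=1/(a_0(1-\rho^2))$ and the natural filtration of $(e_k,e_k^*)$. Successive conditioning shows that Lemma C1 applies to $Y$ with $\sigma^2=a$.

**Optimality.** The rate in (4) is already forced by one break in an otherwise i.i.d. Gaussian sample.

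**Theorem 3** *Let $n\ge p\ge2$, $m\ge1$ and $W=I$. Let all observations be independent, with law $N(0,\Sigma_0)$ in the window and $N(0,\Sigma_t)$ afterwards. Then*
$$\inf_{\widehat\Sigma}\ \sup\ E\|\widehat\Sigma-\Sigma_t^{or}\|_F^2\ \ge\ c\min\Big\{\frac pm,\ \sqrt{\frac nm}\Big\}.\tag{5}$$
*The supremum is over $I\le\Sigma_0\le65I$ and $I/2\le\Sigma_t\le3I/2$. The infimum is over all estimators, including those that know $\Sigma_0$.*

These models satisfy Assumptions D and Q with absolute constants. Hence (4) and (5) agree up to $\log(em)$, and up to constants if $m$ is bounded or $m\ge p^2/n$. For $m=1$ and $n\ge p$, the minimax error per dimension is of exact order $\min\{1,\sqrt n/p\}$.

**Eigenvectors from the full sample.** One may object that $\Sigma_t^{or}$ does not use $y_t$ in its eigenvectors. For $m=1$ this does not affect the bound $\sqrt N$. Let $\Sigma_t^{or+}$ be the oracle of $S^+=S+wy_ty_t'$, where $\tau^2\le w\le1$.

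**Theorem 4** *Let $m=1$. Suppose that Assumption Q holds and that Assumption D holds for the enlarged window $(Y,y_t)$. Then*
$$E\|\widetilde\Sigma_t-\Sigma_t^{or+}\|_F^2\le CKa^2\sqrt N.$$

No function of $S^+$ alone has worst-case error $o(p)$ here. To see this, take equal weights and independent Gaussian data with covariance $I$ at all dates but one, where it is $2I$. The law of $S^+$ does not reveal whether that date is $t$, yet the oracle is $2I$ if it is and $I$ otherwise.

**Shrinkage under mixing.** Assumption D permits serial correlation. By Lemma C1, (1) holds with $K=Ca/a_0$ whenever $\operatorname{vec}Y$ is centred Gaussian with covariance between $a_0I$ and $aI$. The conditional moments in Assumption Q can be replaced by unconditional ones and a gap.

**Corollary 5** *Let $m=1$ and let Assumption D hold with $\Sigma_t=Ey_ty_t'$. Suppose that $\operatorname{var}(y_t'Ay_t)\le Ka^2\|A\|_F^2$ for symmetric $A$, and that $\max_iE|y_{it}|^\theta\le\mu$ for some $\theta>4$. Let the window end at date $t-g$, and let $\alpha_g$ be the $\alpha$-mixing coefficient of $(y_k)$ at lag $g$. Then*
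$$E\|\widetilde\Sigma_t-\Sigma_t^{or}\|_F^2\le CKa^2\sqrt N+Cp^4\mu^{4/\theta}\alpha_g^{1-4/\theta}.$$

Under geometric mixing and bounded $\mu$, a gap of order $\log p$ makes the last term negligible.

## 3 Implementation of shrinkage estimation

### 3.1 Choice of kernel and bandwidth

Cross-validation usually averages forecast errors over many dates. Here the same single observation can also select the kernel, separately at each date.

**Corollary 6** *Let $m=1$ and let Assumption Q hold. Consider $\kappa$ choices of window and weights, each satisfying Assumption D, and let $N$ be the largest of their values of $N$. Let $\hat\jmath$ maximise $\|\widetilde\Sigma_t^{(j)}\|_F$. Then*
$$E\Big[\|\widetilde\Sigma_t^{(\hat\jmath)}-\Sigma_t\|_F^2-\min_j\|\Sigma_t^{or,(j)}-\Sigma_t\|_F^2\Big]\le CKa^2\kappa\sqrt N.$$

### 3.2 Minimum variance portfolios

Up to an additive term free of $\widehat\Sigma$, the minimum variance loss of Engle, Ledoit, and Wolf (2019) is
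$$\mathcal V(\widehat\Sigma)=\frac{p\operatorname{tr}(\widehat\Sigma^{-1}\Sigma_t\widehat\Sigma^{-1})}{(\operatorname{tr}\widehat\Sigma^{-1})^2}.$$

**Corollary 7** *Suppose that $a_0I\le\Sigma_t\le aI$ with $a_0>0$. Obtain $\check\Sigma_t$ by truncating the eigenvalues of $\widetilde\Sigma_t$ to $[a_0,a]$. Then*
$$0\le\mathcal V(\check\Sigma_t)-\mathcal V(\Sigma_t^{or})\le\frac{a^2}{a_0^3\,p}\,\|\widetilde\Sigma_t-\Sigma_t^{or}\|_F^2 .$$

Thus Theorem 1 also bounds the expected excess of this loss.

## 4 Eigenvector inequalities

This section uses only Assumption D, so $\Sigma_t$ may be any $\mathcal H$-measurable matrix between $0$ and $aI$.

Write $YW^{1/2}=U\Lambda V'$, where $U,V$ are orthogonal with columns $u_i,v_i$, and $\Lambda$ is $p\times n$ with diagonal $s=(s_1,\dots,s_r)$. Let $E_*$ denote expectation given $\mathcal H$ and $s$. Lebesgue measure is invariant under left and right orthogonal multiplication. We may therefore choose the decomposition so that, given $\mathcal H$ and $s$, the pair $(U,V)$ has density proportional to $\exp\{-\Phi(U\Lambda V'W^{-1/2})\}$ with respect to Haar measure.

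For distinct $i,j\le r$, let $\partial_{ij}$ be the derivative along the simultaneous rotation of $(u_i,u_j)$ and $(v_i,v_j)$:
$$\partial_{ij}u_i=u_j,\quad \partial_{ij}u_j=-u_i,\quad \partial_{ij}v_i=v_j,\quad \partial_{ij}v_j=-v_i.$$
Invariance of Haar measure gives, for every $C^1$ function $f(U,V)$,
$$E_*[\partial_{ij}f]=E_*[f\,\partial_{ij}\Phi].\tag{6}$$

The first lemma bounds the Fisher information of all short-range rotations through one monotone sequence. Monotonicity lets the local bounds be summed without any knowledge of the spectrum.

**Lemma 1** *There are $\psi_1\ge\dots\ge\psi_r$, determined by $\mathcal H$ and $s$, such that*
$$E_*(\partial_{ij}\Phi)^2\le(\xi_i-\xi_j)(\psi_i-\psi_j)\qquad\text{whenever }|\xi_i-\xi_j|\le1.$$
*Their range $\Psi=\psi_1-\psi_r$ satisfies $\ell\,E\Psi\le CKN$.*

For an index set $B$ determined by $\mathcal H$ and $s$, let $\bar d_B$ be the mean of $(d_i)_{i\in B}$, and put
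$$M_B=(u_i'\Sigma_tu_j)_{i,j\in B}-\bar d_BI,\qquad F_B=\sum_{i\in B}(d_i-\bar d_B)^2,\qquad R_B=\frac{E_*\|M_B\|_F^2}{|B|+2}.$$
Set $F_B=R_B=0$ for empty $B$. Note that $\|M_B\|\le a$, so $R_B\le a^2$.

**Lemma 2** *Let $|B|=k\ge1$ and $\omega\ge0$. Suppose that $E_*(\partial_{ij}\Phi)^2\le\omega$ for all distinct $i,j\in B$. Then*
$$E_*F_B\le4R_B+a^2\omega,\tag{7}$$
*and for any partition $B=B_1\cup B_2$ determined by $\mathcal H$ and $s$,*
$$(R_{B_1}+R_{B_2})^{1/2}\le R_B^{1/2}+6a(\omega/k)^{1/2}.\tag{8}$$

Identify an interval with the set of indices $i$ for which it contains $\xi_i$. Let $\Omega(\delta)$ be the maximum of $\sum_BF_B$ over all families of disjoint intervals of length at most $\delta$.

**Theorem 8** *Let Assumption D hold.*

*(i) For $0<\delta\le1/2$,*
$$E\,\Omega(\delta)\le Ca^2\big(\ell/\delta+KN\delta/\ell\big).$$

*(ii) For any power of two $J\ge\sqrt N$, the groups constructed in Section 2 from $J$ cells satisfy*
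$$E\sum_BF_B\le CKa^2\,\frac NJ\,\log^2\frac{eJ^2}N .$$

## 5 Conclusion

Under Assumptions D and Q, nonlinear shrinkage needs neither stationarity nor smooth change of the covariance matrix. Noise in the window makes the oracle nearly constant across neighbouring eigenvalues, so averaging over the cross-section can replace averaging over time. For $n\ge p$ the resulting rate is minimax up to $\log(em)$.

We do not know whether that logarithm is necessary, and we prove no lower bound for $p>n$. Strong factors make $a$ and $K$ too large for the bounds to be useful. ARCH-type models, in which $\Sigma_t$ is a function of the window itself, generally violate Assumption D.

# Supplement

Section A proves the results of Section 4, and Section B those of Sections 2 and 3. Section C collects the standard facts used.

## A. Eigenvector inequalities. Proofs

**Proof of Lemma 1.** Put $G=\nabla\Phi(Y)$. We first recall why $G$ is sub-Gaussian, a known fact, see Altschuler and Chewi (2024). By (1), for any fixed matrix $Z$,
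$$\Phi(Y-Z)\le\Phi(Y)-\langle G,Z\rangle+L\|Z\|_F^2/2.$$
Since $e^{-\Phi(\cdot-Z)}$ integrates to one, $E[e^{\langle G,Z\rangle}\mid\mathcal H]\le e^{L\|Z\|_F^2/2}$. Lemma C1 gives $E[\|G\|^2/L]\le C(p+n)$. By (1) and the Cauchy–Schwarz inequality,
$$\Gamma:=E_*\big[4L\|Y\|^2+2\|G\|\,\|Y\|\big]\quad\text{satisfies}\quad E\Gamma\le CK(p+n).\tag{A.1}$$

Set $z_i=W^{-1/2}v_i$ and $b_i=s_i+\tau s_1=\tau s_1e^{\xi_i}$. Then $Y=\sum_is_iu_iz_i'$. We have $s_i|z_i|=|Y'u_i|\le\|Y\|$, $\tau|z_i|\le1$ and $s_1\le\|Y\|$. Hence $b_i|z_i|\le2\|Y\|$. With $h_i=b_iE_*[u_i'Gz_i]$, this gives
$$Lb_i^2E_*|z_i|^2\le\Gamma,\qquad |h_i|\le\Gamma.$$

Let $i<j$ and $\Delta=\xi_i-\xi_j>0$. Direct differentiation yields
$$\partial_{ij}Y=(b_i-b_j)(u_iz_j'+u_jz_i'),\qquad \partial_{ij}^2Y=-2(b_i-b_j)(u_iz_i'-u_jz_j').$$
By (6) with $f=\partial_{ij}\Phi$, the chain rule and (1),
$$\begin{aligned}E_*(\partial_{ij}\Phi)^2&=E_*\partial_{ij}^2\Phi\le LE_*\|\partial_{ij}Y\|_F^2+E_*\langle G,\partial_{ij}^2Y\rangle\\&\le\Gamma\big[(1-e^{-\Delta})^2+(e^\Delta-1)^2\big]-2\big[(1-e^{-\Delta})h_i-(e^\Delta-1)h_j\big].\end{aligned}$$
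For $\Delta\le1$ the first bracket is at most $5\Delta^2$. Also $|1-e^{-\Delta}-\Delta|\le\Delta^2/2$ and $|e^\Delta-1-\Delta|\le\Delta^2$. Therefore
$$E_*(\partial_{ij}\Phi)^2\le8\Gamma\Delta^2-2\Delta(h_i-h_j)=\Delta(\psi_i-\psi_j),\qquad \psi_i:=8\Gamma\xi_i-2h_i.$$
The left side is nonnegative, so $\psi_i\ge\psi_j$ when $\Delta\le1$. When $\Delta>1$, we have $\psi_i-\psi_j\ge8\Gamma-4\Gamma\ge0$. Finally $\Psi\le12\ell\Gamma$, and (A.1) completes the proof. $\square$

**Proof of Lemma 2.** Rotation derivatives of eigenvector overlaps also underlie the moment flow of Bourgade and Yau (2017). Here we use them in (6). Write $M=M_B$. A rotation within $B$ conjugates $M$, and $\operatorname{tr}M=0$.

*Proof of (7).* Let $q_{ij}=M_{ij}(M_{jj}-M_{ii})$. Then $\partial_{ij}q_{ij}=(M_{jj}-M_{ii})^2-4M_{ij}^2$, and
$$\sum_{i<j}\partial_{ij}q_{ij}=(k+2)F_B-2\|M\|_F^2,\qquad \sum_{i<j}q_{ij}^2\le2\sum_iM_{ii}^2\sum_{j\ne i}M_{ij}^2\le2a^2F_B.$$
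There are at most $k^2/2$ pairs. By (6) and the Cauchy–Schwarz inequality,
$$(k+2)E_*F_B\le2E_*\|M\|_F^2+ak(\omega E_*F_B)^{1/2}.$$
Thus $E_*F_B\le2R_B+\tfrac12E_*F_B+\tfrac12a^2\omega$, which is (7).

*Proof of (8).* Let $k_\nu=|B_\nu|$. We may assume $1\le k_1\le k_2$. Put
$$f_\nu=\|M_{B_\nu}\|_F^2,\qquad D_\nu=(k_\nu-1)(k_\nu+2),\qquad \gamma=\sum M_{ij}^2.$$
Here and below, sums run over $i\in B_1$, $j\in B_2$.

Let $P$ be the coordinate projector on $B_1$. Then $f_1=\alpha-\beta^2/k_1$, where $\alpha=\operatorname{tr}(PMPM)$ and $\beta=\operatorname{tr}(PM)$. Rotating $M$ amounts to rotating $P$, with first derivative $e_ie_j'+e_je_i'$ and second derivative $2(e_je_j'-e_ie_i')$. Hence
$$\begin{aligned}\partial_{ij}f_1&=4(MPM)_{ij}-4\beta M_{ij}/k_1,\\ \partial_{ij}^2\alpha&=4\big[(MPM)_{jj}-(MPM)_{ii}+M_{ij}^2+M_{ii}M_{jj}\big],\\ \partial_{ij}^2\beta^2&=4\beta(M_{jj}-M_{ii})+8M_{ij}^2.\end{aligned}$$
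The last two expressions sum to $4[(k_1+1)\gamma-k_2\alpha-\beta^2]$ and $8\gamma-4k\beta^2$, respectively. The first is the $(i,j)$ entry of the product of $4M_{B_1}$ and the off-diagonal block of $M$. Therefore
$$\sum\partial_{ij}^2f_1=4D_1\gamma/k_1-4k_2f_1,\qquad \sum(\partial_{ij}f_1)^2\le16a^2f_1.\tag{A.2}$$

Define $\sigma,\sigma_\nu\ge0$ by $E_*\gamma=k_1k_2\sigma^2$ and $E_*f_\nu=D_\nu\sigma_\nu^2$, with $\sigma_\nu=\sigma$ if $k_\nu=1$. By (6), (A.2) and the Cauchy–Schwarz inequality,
$$k_2D_1|\sigma^2-\sigma_1^2|\le a\sigma_1(D_1k_1k_2\omega)^{1/2}.$$
The same holds with the two parts exchanged. Since $D_\nu\ge k_\nu^2$ for $k_\nu\ge2$,
$$|\sigma-\sigma_\nu|\le\varepsilon:=a\Big(\frac{\omega}{k_1k_2}\Big)^{1/2},\qquad\nu=1,2.$$

Now $\|M\|_F^2\ge f_1+f_2+2\gamma$. The triangle inequality in $\mathbb R^3$ gives
$$(E_*\|M\|_F^2)^{1/2}\ge(D_1+D_2+2k_1k_2)^{1/2}\sigma_2-(4D_1+2k_1k_2)^{1/2}\varepsilon.$$
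Here $D_1+D_2+2k_1k_2=k^2+k-4\ge(k-2)(k+2)$ and $4D_1+2k_1k_2\le10k_1k_2$. Thus
$$\sqrt{k-2}\,\sigma_2\le R_B^{1/2}+\sqrt{10}\,a(\omega/k)^{1/2}.$$
Finally, $R_{B_\nu}=(k_\nu-1)\sigma_\nu^2$ and $k_2\ge k/2$, so
$$(R_{B_1}+R_{B_2})^{1/2}\le\sqrt{k-2}\,\sigma_2+2\sqrt{k_1}\,\varepsilon\le R_B^{1/2}+(\sqrt{10}+\sqrt8)\,a(\omega/k)^{1/2}.$$
This proves (8). $\square$

**Proof of Theorem 8.** For an interval $B$, let $\Psi_B$ be the range of $(\psi_i)_{i\in B}$. By Lemma 1, if $B$ has length $x\le1$, then Lemma 2 applies with $\omega=x\Psi_B$. By monotonicity, $\sum_B\Psi_B\le\Psi$ over disjoint intervals.

(i) Take two partitions of the line into intervals of length $2\delta$, shifted from each other by $\delta$. Every interval of length at most $\delta$ lies in a member of one of them. For disjoint subsets $B_j$ of $B$ we have $\sum_jF_{B_j}\le F_B$. Hence $\Omega(\delta)$ is at most the sum of $F_B$ over both partitions. By (7) and $R_B\le a^2$,
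$$E_*\Omega(\delta)\le Ca^2(\ell/\delta+\delta\Psi).$$
Taking expectations proves (i).

(ii) If $J\ge r$, then $(0,\ell]$ is thin, all groups are singletons, and the sum is zero. Let $J<r$.

Say that a dyadic interval has level $j$ if it consists of $2^j$ cells. Call it *active* if it is contained in no thin interval. An active interval of level $j$ contains more than $2^j$ points, and its parent is active. Let $T_j$ be the sum of $R_B$ over active intervals of level $j$.

Put $j_0=\lfloor\log_2(J^2/N)\rfloor$. Intervals of level $j_0$ have length at most $J\ell/N\le1$, and there are at most $2N/J$ of them. So $T_{j_0}\le2a^2N/J$.

For an active $B$ of level $j\le j_0$, Lemma 2 applies with $\omega=2^j\ell\Psi_B/J$, and $\omega/|B|\le\ell\Psi_B/J$. By (8) and Minkowski's inequality,
$$T_{j-1}^{1/2}\le T_j^{1/2}+6a(\ell\Psi/J)^{1/2},\qquad1\le j\le j_0.$$
The groups that are not singletons are the active cells. Hence, by (7),
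$$E_*\sum_BF_B\le4T_0+a^2\ell\Psi/J\le16a^2N/J+(288j_0^2+1)\,a^2\ell\Psi/J.$$
Since $\ell\,E\Psi\le CKN$, this proves (ii). $\square$

## B. Proofs of the results of Sections 2 and 3

Let $\Pi$ be the orthogonal projection, in the Frobenius inner product, on the span of $\mathcal P$. Then $\widetilde\Sigma_t=\Pi S^{new}$ and $\Pi\Sigma_t=\Pi\Sigma_t^{or}$. Consequently
$$\|\widetilde\Sigma_t-\Sigma_t^{or}\|_F^2=\sum_BF_B+\|\Pi(S^{new}-\Sigma_t)\|_F^2.\tag{B.1}$$

**Proof of Theorem 1.** Each $P\in\mathcal P$ is $\mathcal F_{t-m}$-measurable. By Assumption Q, the variables $y_k'Py_k-\operatorname{tr}(P\Sigma_k)$ are martingale differences with conditional variance at most $Ka^2\operatorname{tr}P$. Hence
$$E\|\Pi(S^{new}-\bar\Sigma_t)\|_F^2=E\sum_{P\in\mathcal P}\frac{[\operatorname{tr}P(S^{new}-\bar\Sigma_t)]^2}{\operatorname{tr}P}\le\frac{Ka^2\big((J\wedge r)+1\big)}m.\tag{B.2}$$
Also $\|\Pi(\bar\Sigma_t-\Sigma_t)\|_F\le\|\bar\Sigma_t-\Sigma_t\|_F$.

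If $J\ge r$, the sum $\sum_BF_B$ vanishes. If $J<r$, the choice of $J$ gives $\log(eJ^2/N)\le C\log(em)$, and Theorem 8(ii) gives $E\sum_BF_B\le CKa^2J/m$. In both cases this term is at most $CKa^2(J\wedge r)/m$. Since $J\le2\sqrt{Nm}\log(em)$, (4) follows from (B.1). $\square$

**Proof of Theorem 3.** Let $k=m\wedge\lfloor p/2\rfloor$. Let $q$ be the largest multiple of $k$ not exceeding $(p/2)\wedge\sqrt{nk}$. Then $q\ge(p\wedge\sqrt{nm})/4$.

Divide the first $q$ coordinates into blocks of size $k$, with coordinate projectors $Q_b$. Let $\Sigma_0$ be diagonal, equal to $\theta_b$ on block $b$ and to one elsewhere. The $\theta_b$ are independent and uniform on $[64,65]$.

*Step 1: localisation of eigenvectors.* We show that, for each $b$,
$$E\sum_i|Q_bu_i|^4\ge ck.\tag{B.3}$$
Write the rows of $Y$ in block $b$ as $\sqrt\theta Z'$, where $\theta=\theta_b$ and $Z$ is an $n\times k$ standard Gaussian matrix. Let $X$ contain the other rows. Then $X$, $\theta$ and $Z$ are independent. Let $\mu_j$ be the eigenvalues of $\mathcal G=X'X/n$.

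The last $p-q$ rows of $Y$ form a matrix with expected norm at most $2\sqrt n$. With probability at least $1/2$ its norm is at most $4\sqrt n$, and then at most $q$ of the $\mu_j$ exceed 16. Fix such an $X$. Split
$$g(z)=\frac1n\sum_j\frac1{\mu_j-z}=g_0(z)+g_1(z)$$
according as $\mu_j\le16$ or $\mu_j>16$.

The sum $g_0$ has at least $n/2$ terms. On $[32,81]$ the function $\chi=-1/g_0$ therefore satisfies $x-16\le\chi(x)\le2x$ and $0<\chi'\le8$. So $\chi(x)=\theta$ has a unique solution $x\in[32,81]$, and $x$ has density at most 8.

Put $\eta=\sqrt{k/n}$ and $z=x+\mathrm i\eta$. Since $q/n\le\eta$, (C.2) shows that $|g_1(z)|\le C\eta$ with probability at least $1/2$. Fix such a $\theta$. As $|g_0(z)-g_0(x)|\le\eta$,
$$|1+\theta g(z)|\le C\eta,\qquad\operatorname{Im}g(z)\le C\eta.\tag{B.4}$$

Let $\mathcal R$ be the diagonal block $b$ of $(S/n-z)^{-1}$. The Schur complement formula gives
$$\mathcal R^{-1}=-z\big[I+\theta n^{-1}Z'(\mathcal G-z)^{-1}Z\big].$$
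Averaging over $Z$ and using (B.4),
$$E\|\mathcal R^{-1}\|_F^2=|z|^2\Big[k|1+\theta g(z)|^2+\theta^2k(k+1)\frac{\operatorname{Im}g(z)}{n\eta}\Big]\le Ck\eta^2.$$
Since $\|\mathcal R\|_F\|\mathcal R^{-1}\|_F\ge k$, we have $\eta^2\|\mathcal R\|_F^2\ge ck$ with probability at least $1/2$. On this event, with $h(\lambda)=\eta^2/|\lambda-z|^2\le1$,
$$ck\le\eta^2\|(S/n-z)^{-1}Q_b\|_F^2=\sum_i|Q_bu_i|^2\,h(s_i^2/n).$$

The $s_i^2/n$ are eigenvalues of $Y'Y/n$, a rank $k$ perturbation of $\mathcal G$. The function $h$ has total variation 2. By interlacing and (B.4),
$$\sum_ih(s_i^2/n)^2\le\sum_jh(\mu_j)+2k=n\eta\operatorname{Im}g(z)+2k\le Ck.$$
The Cauchy–Schwarz inequality now gives $\sum_i|Q_bu_i|^4\ge ck$ on an event of probability at least $1/8$. This proves (B.3).

*Step 2: a prior on the break.* Independently of $(\Sigma_0,Y)$, let $\Sigma_t=I+A$. Here $A$ is block diagonal, with independent symmetric $k\times k$ blocks $A_b$ and zeros elsewhere. Give $A_b$ the density
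$$\pi(A_b)\propto\varphi(\|A_b\|)^2\exp(-C_1k\|A_b\|_F^2),$$
where $\varphi$ equals one on $[0,1/4]$, vanishes beyond $1/2$, and is linear in between. Choose the absolute constant $C_1$ so that, under the Gaussian factor alone, $\|A_b\|\le1/4$ with probability at least $1/2$.

The spectral norm is 1-Lipschitz with respect to $\|\cdot\|_F$. Hence the Fisher information of $\pi$ in a direction $\Delta$ is at most
$$2E\big(8\|\Delta\|_F+2C_1k|\langle A_b,\Delta\rangle|\big)^2\le Ck\|\Delta\|_F^2,$$
the expectation being under the Gaussian factor. These informations add over blocks. The information in the new observations is $\frac m2\operatorname{tr}[(\Sigma_t^{-1}\Delta)^2]\le2m\|\Delta\|_F^2$.

*Step 3: the van Trees argument*, see Gill and Levit (1995). Condition on $(\Sigma_0,Y)$ and put $\Delta_i=\sum_bQ_bu_iu_i'Q_b$. Then
$$d_i=1+\langle\Delta_i,A\rangle,\qquad\|\Delta_i\|_F^2=\sum_b|Q_bu_i|^4.$$
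Let $\hat d_i$ be $u_i'\widehat\Sigma u_i$ truncated to $[1/2,3/2]$. Let $\dot l$ be the derivative, with respect to $A$ in direction $\Delta_i$, of the joint log-density of $A$ and the new observations.

Integration by parts gives $E[(\hat d_i-d_i)\dot l]=\|\Delta_i\|_F^2$. Step 2 and $k\le m$ give $E\dot l^2\le Cm\|\Delta_i\|_F^2$. Hence $E(\hat d_i-d_i)^2\ge c\|\Delta_i\|_F^2/m$. Summing over $i$, removing the conditioning and using (B.3),
$$E\|\widehat\Sigma-\Sigma_t^{or}\|_F^2\ge\frac cm\sum_bE\sum_i|Q_bu_i|^4\ge\frac{cq}m.$$
The supremum in (5) is at least this Bayes risk. $\square$

**Proof of Theorem 4.** Adding $y_t$ to $\mathcal H$ shows that Assumption D holds for $Y$ with constant $2K$. Write $D=\Sigma_t^{or}$ and $D^+=\Sigma_t^{or+}$, and mark all quantities belonging to $S^+$ by a plus sign. By Theorem 1, it suffices to prove
$$E\|D-D^+\|_F^2\le CKa^2\sqrt N.\tag{B.5}$$

If $P_0\ne0$, then $P_0=P_0^++ee'$ for a unit vector $e$. If also $P_0^+\ne0$, then $|d_0-d_0^+|\le a/\operatorname{tr}P_0$. In all cases $\|(D-D^+)P_0\|_F^2\le2a^2$.

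Let $J'=\lceil6\sqrt N\rceil$ and $\delta=\ell/J'\le1/6$. Define $\lambda_j=\tau^2s_1^2(e^{j\delta}-1)^2$, so that $\xi(\lambda_j)=j\delta$. Adjacent intervals $(\lambda_{j-1},\lambda_j]$ have lengths within an absolute factor of each other.

Fix $j\le J'$ such that $(\lambda_{j-1},\lambda_j]$ contains an eigenvalue of $S$, and let $P$ be the corresponding spectral projector. Let $\phi$ be the continuous function on $(0,\infty)$ that equals one on this interval, is linear on its neighbours, and vanishes elsewhere. Set $\phi(0)=0$. We claim that
$$\epsilon:=\|\phi(S)-\phi(S^+)\|_F\le C.\tag{B.6}$$

If $j=1$, changing $\phi(0)$ to one alters $\epsilon$ by at most $\|P_0-P_0^+\|_F\le1$. So in proving (B.6) we may take $\phi$ continuous at zero. Put $\eta=\lambda_j-\lambda_{j-1}$ and $\varrho(\lambda)=\eta/(\lambda-\lambda_j-\mathrm i\eta)$. If $\lambda$ or $\mu$ lies in the support of $\phi$, then
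$$|\phi(\lambda)-\phi(\mu)|\le C\min\{1,|\lambda-\mu|/\eta\}\le C|\varrho(\lambda)-\varrho(\mu)|.$$
Otherwise the left side is zero. Expanding in the two eigenbases gives $\epsilon\le C\|\varrho(S)-\varrho(S^+)\|_F$. By the resolvent identity the last matrix has rank at most one, and its norm is at most 2. This proves (B.6).

Let $\nu=\operatorname{tr}\phi^2(S)$ and $\bar d=\operatorname{tr}(\Sigma_t\phi^2(S))/\nu$. Define $\nu^+$ and $\bar d^+$ likewise, with $\bar d^+=\bar d$ if $\nu^+=0$. Then
$$\nu^+|\bar d^+-\bar d|=\big|\operatorname{tr}\big[(\Sigma_t-\bar dI)(\phi^2(S^+)-\phi^2(S))\big]\big|\le a\epsilon\,(2\sqrt{\nu^+}+\epsilon).$$
Hence $\nu^+(\bar d^+-\bar d)^2\le Ca^2$ if $\nu^+\ge1$. The same bound is trivial if $\nu^+<1$.

Let $B$ and $B^+$ index the eigenvalues of $S$ and $S^+$ at which $\phi>0$. Since $P=\phi(S)P$,
$$\|(D-D^+)P\|_F\le\|(D-\bar dI)\phi(S)\|_F+\|(D^+-\bar dI)\phi(S^+)\|_F+a\epsilon.$$
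A weighted mean minimises the weighted sum of squares. So the squares of the first two terms are at most $F_B$ and $F^+_{B^+}+\nu^+(\bar d^+-\bar d)^2$. Therefore
$$\|(D-D^+)P\|_F^2\le C\big(F_B+F^+_{B^+}+a^2\big).$$

As $j$ varies, the sets $\{\phi>0\}$ form three families of disjoint intervals. Their lengths are at most $3\delta$ on the scale $\xi$, and also on the scale $\xi^+$, because $s_1^+\ge s_1$. Summing over $j$,
$$\|D-D^+\|_F^2\le C\big[\Omega(3\delta)+\Omega^+(3\delta)+a^2J'\big].$$
Theorem 8(i), applied to both windows, gives (B.5). $\square$

**Proof of Corollary 5.** Put $\zeta=\operatorname{vec}(y_ty_t'-\Sigma_t)$ and regard $\Pi$ as a $p^2\times p^2$ matrix. Its entries are functions of $Y$ bounded by one. The last term of (B.1) is $\sum_{i,j}\Pi_{ij}\zeta_i\zeta_j$.

By (C.3) with exponent $\theta/4$, replacing $y_t$ by an independent copy changes the expectation of each of the $p^4$ summands by at most $C\mu^{4/\theta}\alpha_g^{1-4/\theta}$. For the independent copy, (B.2) holds. The bound on $\sum_BF_B$ is unchanged. $\square$

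**Proof of Corollary 6.** Put $Z=y_ty_t'-\Sigma_t$. Expanding squares,
$$\|\widetilde\Sigma_t^{(j)}-\Sigma_t\|_F^2=\|\Sigma_t\|_F^2-\|\widetilde\Sigma_t^{(j)}\|_F^2+\epsilon_j,\qquad\epsilon_j=2\langle\Pi_j\Sigma_t,Z\rangle+2\|\Pi_jZ\|_F^2.$$
The matrix $\Pi_j\Sigma_t$ is $\mathcal F_{t-1}$-measurable, with Frobenius norm at most $a\sqrt p$. Assumption Q and (B.2) give $E|\epsilon_j|\le CKa^2\sqrt N$.

The loss at $\hat\jmath$ exceeds the smallest of the $\kappa$ losses by at most $2\sum_j|\epsilon_j|$. By (2), the smallest loss exceeds the smallest oracle loss by at most $\sum_j\|\widetilde\Sigma_t^{(j)}-\Sigma_t^{or,(j)}\|_F^2$. Theorem 1 completes the proof. $\square$

**Proof of Corollary 7.** List the eigenvalues of $\Sigma_t^{or}$ and $\check\Sigma_t$ in a common eigenbasis, with multiplicity, as $d_i$ and $\check d_i$. Put $b_i=1/\check d_i$. Then
$$\mathcal V(\check\Sigma_t)-\mathcal V(\Sigma_t^{or})=\frac{p\sum d_ib_i^2}{(\sum b_i)^2}-\frac p{\sum d_i^{-1}}=\frac p{(\sum b_i)^2}\min_x\sum d_i\Big(b_i-\frac x{d_i}\Big)^2.$$
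Take $x=1$ and use $\sum b_i\ge p/a$. The right side is then at most $a^2a_0^{-3}p^{-1}\sum(\check d_i-d_i)^2$. Truncation does not increase the distance to $d_i$. $\square$

## C. Auxiliary results

**Lemma C1** *Let $Z$ be a random $p\times n$ matrix. Suppose that $Ee^{xu'Zv}\le e^{x^2\sigma^2/2}$ for all real $x$ and all unit vectors $u,v$. Then $E\|Z\|^2\le C\sigma^2(p+n)$.*

**Proof.** Take $1/4$-nets of the two unit spheres, of sizes at most $9^p$ and $9^n$. Then $\|Z\|\le2\max u'Zv$ over the nets. Hence $P(\|Z\|>2\sigma x)\le9^{p+n}e^{-x^2/2}$. Integrating the minimum of this bound and one gives the claim. $\square$

We also use three published inequalities.

For independent positive semidefinite $p\times p$ random matrices $T_k$, see Tropp (2016),
$$E\Big\|\sum_kT_k\Big\|\le2\Big\|\sum_kET_k\Big\|+C\log(2p)\,E\max_k\|T_k\|.\tag{C.1}$$

Let $\nu$ be a finite positive measure on $\mathbb R$, and let $\eta,h>0$. Then
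$$\operatorname{Leb}\Big\{x:\Big|\int\frac{\nu(d\mu)}{\mu-x-\mathrm i\eta}\Big|>h\Big\}\le\frac{C\nu(\mathbb R)}h.\tag{C.2}$$
Indeed, the imaginary part of the integral has $L^1$ norm $\pi\nu(\mathbb R)$, and the real part is its Hilbert transform up to sign. So (C.2) follows from Markov's inequality and Kolmogorov's weak type inequality, see Stein (1970, Chapter II).

Let $X$ and $Z$ be random variables measurable with respect to two $\sigma$-fields with mixing coefficient $\alpha$. If $|X|\le1$ and $q>1$, then, see Hall and Heyde (1980, Appendix III),
$$|\operatorname{cov}(X,Z)|\le6\,\alpha^{1-1/q}\,(E|Z|^q)^{1/q}.\tag{C.3}$$
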